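# Recovering multivariate data from a single weighted-mean trimmed region

Claude

*Autonomous unpublished manuscript*

**Abstract**

The family of all zonoid regions is known to determine a data set. We ask how much of the data is determined by one weighted-mean trimmed region. The answer depends on an integer $m$ that is read off from the weights. In dimension $d\ge3$, among data satisfying an explicit nondegeneracy condition, the region and the set of observations of halfspace depth at most $m$ determine each other. This holds up to translation and, for weights with a certain symmetry, up to a point reflection. Apart from this reflection, the region determines almost every sample of size $n>d$ if and only if $2m>n-d$. In the plane the criterion is different. We obtain it for $n\ge5$ and weights that increase on a single range of ranks. Finally, every noncollinear data set is determined by its geometrically trimmed region at all but finitely many levels.

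**Keywords:** Central regions, zonoid trimming, halfspace depth, $k$-set polytope, identifiability, rigidity.

## 1 Introduction

A trimmed region summarizes the location, dispersion and shape of multivariate data by a convex body. Dyckerhoff and Mosler (2011) introduced a broad class of such summaries. Let $X=(x_1,\dots,x_n)$ be data in $\mathbb R^d$, and let $0\le w_1\le\dots\le w_n$ be weights with sum one. The *weighted-mean trimmed (WMT) region* $\mathrm D_w(X)$ is the polytope with support function
$$h(p)=\sum_{j=1}^n w_j\,p'x_{\pi_p(j)},$$
where $\pi_p$ sorts the projections $p'x_i$ in ascending order. The class contains the zonoid regions (Koshevoy and Mosler, 1997), the expected convex hull regions (Cascos, 2007) and the geometrically trimmed regions.

Dyckerhoff and Mosler recall that the zonoid regions, taken together, carry full information about the data. They also observe that a region with many different weights has many more extreme points than a zonoid region. These two remarks lead to our question: *what does a single region reveal about the data, and for which weights does it reveal everything?*

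Known uniqueness results need more than one region. Koshevoy and Mosler (1997) use a continuum of levels. Molchanov and Turin (2021) point out that one body cannot characterize a general distribution, and they prove uniqueness for certain infinite families. Struyf and Rousseeuw (1999) recover data from the entire halfspace depth function. Dym and Gortler (2022) separate data sets by weighted sums of sorted projections, with a new weight vector for each direction. The closest work known to us is Dann et al. (2026), on uniform distributions on polytopes. There, an accumulating sequence of zonoid levels determines the polytope, and one level suffices among centrally symmetric polygons. The faces of the polytopes that we use are well understood (Edelsbrunner et al., 1997; Andrzejak and Welzl, 2003; Padrol and Philippe, 2021), but we know of no treatment of the inverse problem.

Throughout, $d\ge2$, $n\ge d+1$, and the weights are not all equal. Put
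$$\delta_k=w_{n-k+1}-w_{n-k}\quad(1\le k<n),\qquad J=\{k\mid\delta_k>0\},\qquad J^*=J\cup(n-J),$$
and define the *reach* of the weights by
$$m=\max\{k\in J^*\mid k\le n/2\}.$$
The halfspace depth of $x_a$ (Tukey, 1975) is the least number of observations in a closed halfspace containing $x_a$. The observations of depth at most $m$ are called the *outer points*. Their set is denoted by $E_w(X)$.

The weights are *balanced* if $\delta_k=\delta_{n-k}$ for all $k$. Then $w_j+w_{n+1-j}=2/n$, so the region is symmetric about the mean $\bar x$, and $X$ and $2\bar x-X$ have the same region.

**Definition 1 (Determination).** *$\mathrm D_w$ determines $X$ if every data set $Y$ of size $n$ with $\mathrm D_w(Y)=\mathrm D_w(X)$ equals $X$ or, when $w$ is balanced, $2\bar x-X$.*

We view pairs of indices $\{a,b\}$ as edges of a graph.

**Definition 2 (Skew position).** *The data are in skew position if, whenever at most $\min(d,3)$ pairs form a forest, their differences $x_a-x_b$ are linearly independent.*

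A sample from a density is almost surely in skew position. Our main result is that, for $d\ge3$ and among such data, a region carries precisely the information in $E_w(X)$, up to translation and the reflection just mentioned. Even if the weights are unknown, the edge directions of the region fix the outer points up to a homothety. The proof is a rigidity argument in the spirit of Cauchy's theorem on convex polyhedra.

Plan of the paper: Section 2 describes the edges of a WMT region. Section 3 proves the main result and the threshold $2m>n-d$ for determination of the whole sample. Section 4 treats bivariate data, where a further obstruction appears. Section 5 applies the results to the special families and, for geometric trimming, to data with ties. Section 6 concludes.

Notation: Data sets that differ only in order are identified. Minkowski addition is written $\oplus$. A homothety is a map $x\mapsto cx+t$ with $c\ne0$, where $c$ may be negative. "Almost every" refers to Lebesgue measure on $\mathbb R^{nd}$.

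## 2 Edges of a weighted-mean trimmed region

Skew position has the following consequences.

- **S1** The points are distinct, and different pairs have nonparallel differences.
- **S2** For $d\ge3$, three different pairs with linearly dependent differences form a triangle. In particular, no four points are coplanar.
- **S3** For $d\ge3$, if a sum of at most three differences vanishes, then its terms cancel formally.

For **S3**, express the differences through those of a spanning forest of the pairs involved.

Let $Q_k=Q_k(X)$ be the *$k$-set polytope*, the convex hull of all sums of $k$ observations. Its support function is the sum of the $k$ largest projections. With $s=\sum_i x_i$, summation by parts gives
$$\mathrm D_w(X)=\{w_1s\}\oplus\delta_1Q_1\oplus\dots\oplus\delta_{n-1}Q_{n-1},\qquad Q_{n-k}=s-Q_k. \tag{1}$$

Given $p$, let $B$ consist of the observations whose projection equals the $k$-th largest one, and $A$ of those with a larger projection. The face of $Q_k$ that maximizes $p'x$ is
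$$\sum_{x\in A}x+Q_{k-|A|}(B). \tag{2}$$
This is a point if $|A|+|B|=k$. Otherwise its affine hull is a translate of that of $B$. Faces of $\mathrm D_w(X)$ are obtained by adding the faces (2) according to (1).

Call $\{a,b\}$ a *$k$-pair* if, for some $p$, we have $p'x_a=p'x_b$ while $k-1$ projections are larger and $n-k-1$ are smaller. The $k$-pairs form a graph $G_k=G_{n-k}$ on $\{1,\dots,n\}$. Put $G(X)=\bigcup_{k\in J}G_k$. The first proposition collects standard facts.

**Proposition 1 (Faces).** *Let $X$ be in skew position.*

*(i) Each vertex of $Q_k$ is $\sum_{i\in I}x_i$ for a unique $k$-element set $I$. Along an edge, $I$ changes by exchanging two indices $a,b$. We call $\{a,b\}$ the label of the edge. The labels are exactly the $k$-pairs.*

*(ii) If $d\ge3$, then $\dim Q_k\ge3$, and each 2-face is a triangle with labels $\{a,b\},\{b,c\},\{c,a\}$.*

*(iii) The edge directions of $\mathrm D_w(X)$ are the directions of the pairs in $G(X)$. For each $k$-pair $\{a,b\}$ there is a $p$ such that the faces of $\mathrm D_w(X)$ with outer normals $p$ and $-p$ are translates of $\delta_k[x_a,x_b]$ and $\delta_{n-k}[x_a,x_b]$.*

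**Proof:** A vertex is exposed by a direction without ties, which makes $I$ unique. By **S1**, the face (2) is an edge exactly if $|B|=2$ and $|A|=k-1$. This proves (i). By **S2**, a 2-face has $|B|=3$, and the choice $p=0$ gives $\dim Q_k\ge 3$. This proves (ii).

The edge directions of a Minkowski sum are those of its summands. By **S1**, the direction that defines a $k$-pair can be chosen so that no other pair is tied. Now (iii) follows from (1) and (2). □

**Proposition 2 (Outer points).** *Let $X$ and $Y$ be of size $n$ and in skew position.*

*(i) For $k\le n/2$, an index $a$ belongs to a $k$-pair if and only if $x_a$ has depth at most $k$. Thus the pairs of $G_m$, and also those of $G(X)$, cover exactly the outer points.*

*(ii) If $E_w(Y)=cE_w(X)+t$ with $c\neq0$, then $\mathrm D_w(Y)$ is a translate of $c\,\mathrm D_w(X)$.*

*(iii) $c\,\mathrm D_w(X)$ is a translate of $\mathrm D_w(X)$ if and only if $c=1$, or $c=-1$ and $w$ is balanced.*

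**Proof:** (i) The depth of $x_a$ is at most $k$ exactly if $x_a$ is among the top $k$ for some direction $p$ without ties. This means that $a\in I$ for some vertex of $Q_k$, which is true of each member of a $k$-pair. Conversely, if $x_a$ is among the top $k$ for $p$, it is not among the top $k$ for $-p$. On an edge path between the two corresponding vertices, some label contains $a$.

(ii) For $k\le m$, the vertices of $Q_k(X)$ involve only outer points, so $Q_k(X)=Q_k(E_w(X))$. Every $k\in J$ satisfies $k\le m$ or $n-k\le m$. Apply (1).

(iii) A comparison of diameters gives $|c|=1$. If $c=-1$, opposite faces have equal diameters. Since $k$-pairs exist for every $k$, Proposition 1(iii) yields $\delta_k=\delta_{n-k}$. The converse was noted in Section 1. □

In particular, if $Y$ is a homothetic image of $X$ and has the same region, then $Y$ is one of the data sets allowed in Definition 1.

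Definition 1 also admits degenerate competitors $Y$. To exclude them, let $K$ be the field generated by the weights. Call $X$ *generic* if its $nd$ coordinates are algebraically independent over $K$. As $K$ is countable, almost every $X$ is generic. Generic data are in skew position and have no $d+1$ points on a hyperplane.

**Proposition 3 (Generic data).** *If $X$ is generic, $G(X)$ is connected on $\{1,\dots,n\}$, and $\mathrm D_w(Y)=\mathrm D_w(X)$, then $Y$ is generic.*

**Proof:** Let $L$ be the field generated over $K$ by the coordinates of $Y$. The vertices of the common region lie in $L^d$. By Proposition 1(iii), so does $x_a-x_b$ for each pair of $G(X)$, and hence for all pairs. A vertex has the form $x_1+\sum_jw_j(x_{\pi(j)}-x_1)$, so $x_1\in L^d$. Thus $L$ contains all coordinates of $X$ and has transcendence degree $nd$ over $K$. □

## 3 Recovery in dimension three and higher

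By Proposition 1(ii), each 2-face of $Q_k$ shows a triangle of observations. It does so only up to translation and point reflection, so two adjacent triangles can be glued in two ways. The next proposition shows that, up to a homothety, only one system of gluings produces data in skew position.

We use the standard fact that any two $j$-faces of a polytope of dimension greater than $j$ are joined by a chain of $j$-faces in which consecutive members lie in a common $(j+1)$-face.

**Proposition 4 (Rigidity).** *Let $d\ge3$, and let $X$ and $Y$ be in skew position, possibly of different sizes. Suppose that every edge of $Q_k(X)$ is parallel to the difference of a pair of $Y$. Then there is one homothety that maps each $k$-pair of $X$ onto the parallel pair of $Y$.*

**Proof:** The parallel pair is unique by **S1**. Let $T$ be a 2-face of $Q_k(X)$. Its labels form a triangle of $X$. By **S2**, the three parallel pairs form a triangle of $Y$. Hence there is a unique homothety $g_T$ that maps each label of $T$ onto its parallel pair.

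It suffices to show that $g_T$ does not depend on $T$. By the chain property, we may restrict attention to the triangles of one 3-face $P$ of $Q_k(X)$.

*Step 1: Folds.* Let $T$ and $\tilde T$ meet in an edge of $P$ with label $\{a,b\}$. The homothety $g_T^{-1}\circ g_{\tilde T}$ preserves the set $\{x_a,x_b\}$. So it is the identity or the reflection
$$\rho_{ab}(x)=x_a+x_b-x.$$
In the second case we call the edge a *fold*. Assume that a fold exists.

Consider a vertex of $P$, with index set $I$. List the labels of the folds at this vertex in cyclic order as $\{a_1,b_1\},\dots,\{a_\nu,b_\nu\}$, where $a_i\in I$ and $b_i\notin I$. These labels are distinct, since a label determines the other endpoint of the edge. Going once around the vertex gives $\rho_{a_1b_1}\circ\dots\circ\rho_{a_\nu b_\nu}=\mathrm{id}$. Therefore $\nu$ is even and
$$\sum_{i=1}^\nu(-1)^i(x_{a_i}+x_{b_i})=0. \tag{3}$$
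For $\nu=2$, **S3** would give $a_1=a_2$ and $b_1=b_2$. Hence $\nu\in\{0,4,6,\dots\}$.

*Step 2: Euler's formula.* Let $\Gamma$ be a connected component of the graph formed by the folds. It is a simple graph drawn on the boundary of $P$, and its degrees are even and at least four. Let it have $V$ vertices, $E$ edges and $F$ faces.

Each of its $2E$ corners lies at a vertex, of degree $\nu$, and in a face, of boundary length $\lambda\ge3$. By Euler's formula,
$$\sum_{\text{corners}}\Big(\frac1\nu+\frac1\lambda-\frac12\Big)=V+F-E=2.$$
So some term is positive. This is possible only for $\nu=4$ and $\lambda=3$.

Take such a corner, and number the four folds at its vertex so that the corner lies between the first two. The three edges that bound the face of $\Gamma$ are pairwise nonparallel and have linearly dependent directions. By **S2**, their labels form a triangle. Thus $a_1=a_2$ or $b_1=b_2$. The rest of the argument is symmetric in the letters $a$ and $b$, so let $a_1=a_2$. Then $b_1\ne b_2$.

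*Step 3: A parallelogram in $Y$.* Equation (3) becomes
$$(x_{b_1}-x_{b_2})+(x_{a_3}-x_{a_4})+(x_{b_3}-x_{b_4})=0.$$
By **S3**, we get $a_3=a_4$, $b_4=b_1$ and $b_3=b_2$. In cyclic order, the four labels are therefore
$$\{a_1,b_1\},\quad\{a_1,b_2\},\quad\{a_3,b_2\},\quad\{a_3,b_1\},\qquad a_1\ne a_3.$$
The triangles at the vertex between the fourth and the first fold share a homothety $g$. It maps both $x_{a_1}$ and $x_{a_3}$ into $Y$. The same is true of the homothety $\tilde g$ between the second and the third fold, and
$$\tilde g(x)=g\big(\rho_{a_1b_1}(\rho_{a_1b_2}(x))\big)=g(x+x_{b_1}-x_{b_2}).$$
Thus $Y$ contains two pairs that differ by a nonzero translation. This contradicts **S1**, so there are no folds. □

Combining the propositions, we obtain the main result.

**Theorem 1 (Information in one region).** *Let $d\ge3$, and let $X$ and $Y$ be in skew position.*

*(i) If $\mathrm D_w(X)$ and $\mathrm D_v(Y)$ have the same edge directions, then $E_v(Y)$ is a homothetic image of $E_w(X)$. Here the weights and the sample sizes may differ.*

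*(ii) $\mathrm D_w(Y)$ is a translate of $\mathrm D_w(X)$ if and only if $E_w(Y)$ is a translate of $E_w(X)$, or $w$ is balanced and $E_w(Y)$ is a translate of $-E_w(X)$.*

**Proof:** Let $m$ be the reach of $w$. By Proposition 1(iii), every $m$-pair of $X$ is parallel to a pair of $G(Y)$, the latter graph being formed with the weights $v$. Propositions 4 and 2(i) give a homothety of $E_w(X)$ into $E_v(Y)$. Exchanging $X$ and $Y$ shows that the two sets have equal size. This proves (i). Part (ii) follows from (i) and Proposition 2(ii), (iii). □

The assumption on $Y$ cannot be dropped from (i). The 2-set polytope of a tetrahedron is an octahedron, and this is also the 1-set polytope of its six vertices.

It remains to decide when all observations are outer points.

**Theorem 2 (Threshold).**

*(i) If $d\ge3$ and $2m>n-d$, then $\mathrm D_w$ determines almost every data set.*

*(ii) If $d\ge2$ and $2m\le n-d$, there is a nonempty open set of data sets, each of which shares its region with infinitely many others.*

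**Proof:** (i) Let $X$ be generic. Take a hyperplane through $x_a$ and $d-1$ further observations. One of its open sides contains at most $\lfloor(n-d)/2\rfloor$ observations. Tilt it slightly about $x_a$ so that the $d-1$ points move to the other side. Thus $x_a$ has depth at most $\lfloor(n-d)/2\rfloor+1\le m$, and all observations are outer points.

Any two edges of $Q_m$ are joined by a chain of triangles, and the labels of a triangle intersect pairwise. Hence $G_m$ is connected on $\{1,\dots,n\}$. By Proposition 3, every $Y$ with the same region is generic. By Theorem 1 it is a homothetic image of $X$, and the remark after Proposition 2 applies.

(ii) Gale (1956) proved that the unit sphere of $\mathbb R^d$ contains $2m+d-1$ points such that every open hemisphere holds at least $m$ of them. Since $2m+d-1\le n-1$, we can include these points among $x_1,\dots,x_{n-1}$ and put $x_n=0$. Then, in every direction, at least $m$ observations lie strictly above $x_n$. By compactness this remains true for all nearby data.

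The nearby data in skew position form a nonempty open set. In this set, a small move of $x_n$ leaves the outer points unchanged. By Proposition 2(ii) it only translates the region, and a translation of all the data undoes this. □

## 4 Bivariate data

In the plane, $Q_k$ is a polygon, and the argument of Proposition 4 is not available. Indeed, the condition $2m>n-2$ is no longer sufficient. In this section $d=2$ and $r=\lceil n/2\rceil$. We begin with the rotating line argument of Erdős et al. (1973).

**Proposition 5 (Path of the median).** *Let $X$ be in skew position. For $p$ without ties, let $\mu(p)$ be the observation with the $r$-th largest projection. Then $\mu$ visits every observation, and $G_{r-1}\cup G_r$ is connected on $\{1,\dots,n\}$.*

**Proof:** During a half turn of $p$, the rank of an observation moves from some $i$ to $n+1-i$ in steps of one. So it passes through $r$. Each change of $\mu$ takes place along an $(r-1)$-pair or an $r$-pair. □

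In Propositions 6 to 8 we assume that $J^*$ is an interval of $\ell$ integers. This interval is symmetric about $n/2$, so it contains $r-1$ and $r$ whenever $\ell\ge2$.

**Proposition 6 (Distinct ratios).** *Let $\ell\ge2$, and let the ratios $\delta_k/\delta_{n-k}\in[0,\infty]$, $k\in J^*$, be distinct. Then two data sets in skew position with the same region coincide.*

**Proof:** Let $p$ be the outer normal of an edge of the region. Exactly one pair $\{a,b\}$ is tied in direction $p$, as a $k$-pair with $k\in J$. The faces with normals $p$ and $-p$ have lengths $\delta_k\|x_a-x_b\|$ and $\delta_{n-k}\|x_a-x_b\|$. Their ratio identifies $k$, and then $\|x_a-x_b\|$ is known.

So the region gives the outer normals and lengths of all edges of $Q_k$, for each $k\in J$. By (1), it gives $Q_k$ up to translation for all $k\in J^*$. Now $\mu(p)$ is the difference of the vertices of $Q_r$ and $Q_{r-1}$ in direction $p$. By Proposition 5, this recovers $X$ up to a translation, which the position of the region fixes. □

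For the next proposition we need a theorem of Whitney (1933): a bijection between the edge sets of two 3-connected simple graphs that preserves cycles in both directions is induced by a graph isomorphism. The idea of applying it to generic unlabeled measurements is taken from Gortler et al. (2019) and Connelly et al. (2020).

**Proposition 7 (Long intervals).** *If $\ell\ge4$, then $\mathrm D_w$ determines every generic $X$.*

**Proof:** Write $J^*=\{k_0,\dots,n-k_0\}$, and delete any two observations. A $k$-pair of the remaining data is a $k$-, $(k+1)$- or $(k+2)$-pair of $X$. It therefore belongs to $G(X)$ if $k_0\le k\le n-2-k_0$. This range is symmetric about $(n-2)/2$ and has at least two elements. By Proposition 5, the remaining graph is connected. Hence $G(X)$ is 3-connected.

Let $Y$ have the same region. By Proposition 3, $Y$ is generic, so $G(Y)$ is 3-connected too. Match the pairs of $G(X)$ and $G(Y)$ by their directions. Comparing edge lengths of the region shows that matched differences agree up to a nonzero factor in $K$.

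Generic points are linearly independent over $K$. So a set of their differences is dependent over $K$ exactly if the pairs contain a cycle. Thus the matching preserves cycles. By Whitney's theorem we can relabel $Y$ so that
$$y_a-y_b=c_{ab}(x_a-x_b),\qquad c_{ab}\in K\setminus\{0\},$$
for all pairs of $G(X)$. Summing around a cycle shows that $c_{ab}$ is constant on it. Any two edges lie on a common cycle, so $Y$ is a homothetic image of $X$. □

For short intervals and balanced weights, a part of the data can be reflected on its own.

**Proposition 8 (Partial reflections).** *Let $n\ge5$ and $\ell\le3$, and let $w$ be balanced. Then there is a nonempty open set of data sets that $\mathrm D_w$ does not determine.*

**Proof:** Put $q=(n-\ell+1)/2$, so that $J=\{q,\dots,q+\ell-1\}$. Choose pairwise nonparallel vectors $z_1,\dots,z_q$. Choose $\eta>0$ so small that, for each unit vector $p$, at most one $i$ satisfies $|p'z_i|\le4\eta$. Consider data consisting of

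- a set $C$ of $\ell-1$ points of norm less than $\eta/4$, and
- pairs $P_1,\dots,P_q$, where the two points of $P_i$ are at distance less than $\eta$ from $z_i$ and $-z_i$, respectively.

Let $h_j(A)$ be the sum of the $j$ largest projections of $A$ in direction $p$, with $h_0=0$. We claim that, for $1\le j\le\ell$,
$$h_{q-1+j}(X)=\sum_{i=1}^qh_j(C\cup P_i)-(q-1)\,h_{j-1}(C). \tag{4}$$
If $|p'z_i|\ge2\eta$, then $h_j(C\cup P_i)-h_{j-1}(C)$ is the larger projection of $P_i$. If this inequality holds for all $i$, the top $q-1+j$ observations are the $q$ upper points of the pairs and the top $j-1$ points of $C$. Otherwise it fails for exactly one $i$. Then $C\cup P_i$ projects into $(-3\eta,3\eta)$, and every other pair has one point on each side of this interval. The top observations are now the $q-1$ other upper points and the top $j$ points of $C\cup P_i$. In both cases (4) follows.

By (1) and (4), apart from a linear function of $p$, the pair $P_1$ enters the support function of the region only through
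$$H=\sum_{j=1}^{\ell}\delta_{q-1+j}\,h_j(C\cup P_1).$$
A point reflection of the $\ell+1$ points of $C\cup P_1$ turns $h_j$ into $h_{\ell+1-j}$ plus a linear function. As $w$ is balanced, it changes $H$ only by a linear function.

Since $|C|\le2$, the set $C$ is symmetric about its mean $o$. If $C$ is empty, put $o=0$. Take $X$ in skew position, with $P_1$ within $\eta/2$ of $\pm z_1$ and not symmetric about $o$. These conditions define a nonempty open set. Reflect $P_1$ in $o$ and call the new data $Y$. Formula (4) applies to $Y$ as well, so a translate of $Y$ has the same region as $X$.

Finally, suppose that a homothety maps $Y$ onto $X$. By **S1** for $X$, it preserves every pair among the $n-2\ge3$ unmoved points. So it is the identity, although $Y\ne X$. Hence $X$ is not determined. □

Together these propositions give the bivariate criterion.

**Theorem 3 (Bivariate data).** *Let $d=2$ and $n\ge5$, and suppose that $J$ or $J^*$ is an interval. Then $\mathrm D_w$ determines almost every data set if and only if both of the following hold:*

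*(i) $2m>n-2$;*

*(ii) $w$ is not balanced, or $|J^*|\ge4$.*

**Proof:** Condition (i) is necessary by Theorem 2(ii). Under (i), $J$ contains $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, so $J^*$ is an interval. If $\ell\ge4$, apply Proposition 7. If $\ell\le3$ and $w$ is balanced, apply Proposition 8.

In the remaining case, $\ell\in\{2,3\}$. The ratios are then $\gamma,1/\gamma$ or $\gamma,1,1/\gamma$ with $\gamma\ne1$. By Propositions 5 and 3, every competitor of a generic $X$ is generic, and Proposition 6 applies. □

## 5 Consequences for the special families

We turn to the families considered by Dyckerhoff and Mosler (2011). In Corollaries 1 and 2, let $n\ge\max(5,d+1)$.

### Zonoid regions

For the zonoid region $\mathrm{ZD}_\alpha$, $0<\alpha<1$, we have
$$\delta_k=\frac{\max\{0,\,1-|k-n\alpha|\}}{n\alpha}.$$
Thus $J$ is an interval with at most two elements, and the weights are balanced only for $\alpha=1/2$. Theorems 2 and 3 give the following.

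**Corollary 1.** *$\mathrm{ZD}_\alpha$ determines almost every data set if and only if*
$$n\min(\alpha,1-\alpha)>\Big\lfloor\frac{n-d}2\Big\rfloor\qquad\text{and}\qquad(d,\alpha)\ne\big(2,\tfrac12\big).$$

Smaller levels still reveal a great deal. Let $d\ge3$ and $\lceil n\alpha\rceil<n/2$. Then $w_1=0$, and by (1) the region, including its position, depends only on the outer points. By Theorem 1, *two data sets in skew position have the same region $\mathrm{ZD}_\alpha$ exactly if they have the same observations of halfspace depth at most $\lceil n\alpha\rceil$.* For $\alpha=1/n$ this is the familiar correspondence between a convex hull and its vertices.

### Expected convex hull regions

The region $\mathrm{ECH}_\kappa$, $2\le\kappa\le n$, has weights $w_j=\binom{j-1}{\kappa-1}/\binom n\kappa$. Hence $J=\{1,\dots,n-\kappa+1\}$ and $m=\min(\lfloor n/2\rfloor,n-\kappa+1)$. If $d=2$ and $2m>n-2$, then $|J^*|=n-1\ge4$.

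**Corollary 2.** *$\mathrm{ECH}_\kappa$ determines almost every data set if and only if $\kappa\le(n+d+1)/2$.*

**Example 1.** Exceptional data do exist. The region $\mathrm{ECH}_2$ is the average of all segments $[x_a,x_b]$, so it depends only on the mean and the differences. Let $A$ and $B$ be the vertex sets of two triangles with mean zero. The nine sums $a+b$ and the nine differences $a-b$ then have the same region, and in general they are not reflections of each other. This is the classical construction of homometric sets (Rosenblatt and Seymour, 1982).

### CECH* and geometrically trimmed regions

For geometric trimming, $\delta_k$ is proportional to $\alpha^k$. For the CECH* regions it is proportional to the second difference of $t^{1/\alpha}$ at $t=n-k$. For $0<\alpha<1$, both sequences are positive. Both are also strictly monotone, except for CECH* at $\alpha=1/2$. That case is balanced and is covered by Theorems 2 and 3.

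When all $\delta_k$ are positive, (1) and (2) show that the face with normal $p$ is parallel to the span of the differences orthogonal to $p$. So, for arbitrary data, the edge directions of the region are the directions of all nonzero differences.

**Corollary 3.** *If the $\delta_k$ are positive and strictly monotone, then $\mathrm D_w$ determines every data set in skew position.*

**Proof:** The region has $\binom n2$ edge directions, so any competitor $Y$ satisfies **S1**. For $d=2$, Proposition 6 applies.

For $d\ge3$, exactly $\binom n3$ triples of these directions are linearly dependent, by **S2**. The triangles of $Y$ account for all of them, so $Y$ is in skew position. Since $G(X)$ is complete, all observations are outer points, and Theorem 1 applies. □

Rounded data are often not in skew position. For geometric trimming we can allow such data, including repeated observations.

**Theorem 4 (Arbitrary data).** *Let $X$ be any data set that does not lie on a line. For all but finitely many $\alpha\in(0,1)$, the geometrically trimmed region $\mathrm D_\alpha$ determines $X$.*

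**Proof:** At any level, a competitor $Y$ has the same directions of nonzero differences as $X$. In particular it is not collinear.

Specify, for each pair of indices, whether its difference vanishes and, if not, its direction. This fixes a noncollinear data set up to a homothety. Indeed, once two distinct points are placed, each point off their line is an intersection of two known lines. One such point then locates the points on the line.

So there is a finite list of data sets $Z$, independent of $\alpha$, such that each competitor is $cZ+t$ for some $Z$ in the list and some $c>0$. Suppose that one $Z$ yields competitors at infinitely many levels. We show that $X$ is then a homothetic image of $Z$ with positive factor. This suffices, since $cX+t$ with $c>0$ has the same region as $X$ only if $c=1$ and $t=0$.

The differences of $X$ and $Z$ span the same subspace, which we may take to be $\mathbb R^d$ with $d\ge2$. Let $f_k^X(p)$ be the $k$-th largest projection of $X$. The support function of $\mathrm D_\alpha(X)$ is proportional to
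$$F_X(\alpha,p)=\sum_{k=1}^n\alpha^{k-1}f_k^X(p).$$
For infinitely many $\alpha$ there are $c(\alpha)>0$ and $u(\alpha)\in\mathbb R^d$ with
$$F_X(\alpha,p)=c(\alpha)F_Z(\alpha,p)+p'u(\alpha)\qquad\text{for all }p. \tag{5}$$
Adding the equations for a fixed $p\neq0$ and for $-p$ expresses $c(\alpha)$ as a quotient of polynomials with positive constant terms. The coordinate directions then express $u(\alpha)$ as a rational function that is regular at zero. With these functions, (5) holds identically in $\alpha$. Replacing $Z$ by $c(0)Z+u(0)$, we may assume that
$$c(\alpha)=1+c_1\alpha+c_2\alpha^2+\cdots,\qquad u(\alpha)=u_1\alpha+u_2\alpha^2+\cdots.$$

The constant term of (5) gives $f_1^X=f_1^Z$. Let $1\le k<n$. Suppose that $f_j^X=f_j^Z$ for $j\le k$, and that $c_j$ and $u_j$ vanish for $1\le j<k$. The coefficient of $\alpha^k$ gives
$$f_{k+1}^X(p)=f_{k+1}^Z(p)+c_kf_1^Z(p)+p'u_k.$$
The full-dimensional polytopes $Q_k(X)$ and $Q_k(Z)$ are equal. At each of their facet normals $p_i$, formula (2) shows that $f_k=f_{k+1}$ for both data sets. Hence
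$$c_kf_1^Z(p_i)+p_i'u_k=0\qquad\text{for all }i.$$
The facet normals span $\mathbb R^d$ and satisfy $\sum_i\lambda_ip_i=0$ with all $\lambda_i>0$. As the convex hull of $Z$ has an interior point, $\sum_i\lambda_if_1^Z(p_i)>0$. It follows that $c_k=0$, then that $u_k=0$, and finally that $f_{k+1}^X=f_{k+1}^Z$.

By induction, all sorted projections agree. The Cramér–Wold theorem gives $X=Z$. □

## 6 Conclusions

A WMT region is built from averages, yet it retains individual observations. For $d\ge3$ and data in skew position, the observations retained are exactly those whose halfspace depth does not exceed the reach of the weights. Many distinct weights are not needed for this, since two values with a jump near the median already determine almost every sample. An exactly reported region should therefore not be regarded as an anonymous summary of the data.

Three matters remain open. First, our results concern exact regions and give no bound on the effect of rounding the vertices. Second, the proof of Proposition 6 is an explicit reconstruction, whereas Proposition 4 gives uniqueness without an efficient algorithm. Third, in the plane we have not classified the weights for which neither $J$ nor $J^*$ is an interval.
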